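\documentclass[12pt]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage{enumerate}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Orb}{\mathcal{O}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\bf How Much More Power?\\ The Worst-Case Limit of Permutation-Based Multiple Testing in Very High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A tiny subgroup of permutations can make the maxT method far more powerful. We ask how much more power is available to \emph{any} method that controls the familywise error rate under group invariance. For $n$ Gaussian observations on $p$ means with $n=o(\log p)$, we determine the best power that can be guaranteed regardless of the other means, up to a factor $1+o(1)$ in the signal. It is governed by the largest set of small diameter in an orbit of the group, whereas single-step maxT methods are governed by the largest code. The gap can be exponential. For one-sided sign-flipping with $n$ fixed and $p\to\infty$, no single-step maxT method attains the oracle threshold $(2\log p)^{1/2}$ at a level below $1/(2n)$. A rule that needs no resampling attains it down to an explicit level of roughly $0.877^n$, and no valid method attains it at a lower level.
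\end{abstract}

\noindent{\it Keywords:} anticode, group invariance test, maximin power, maxT method, subgroup.

\section{Introduction}

Group invariance is the standard route to exact multiple testing under unknown dependence. Suppose that the law of the errors is unchanged by a compact group $\G$ of permutations, sign-flips or rotations. Then the maxT method of \citet{westfall} controls the familywise error rate in finite samples, however many hypotheses are tested.

This guarantee costs power, because the transformed data still contain part of the signal. \citet{koninghemerik} reduce this ``leak'' by selecting a subgroup, and connect the selection to the theory of codes. \citet{koning} discovered that for the maxT method such a subgroup can beat the entire group by a wide margin, especially if the number of hypotheses $p$ is huge compared to the sample size $n$. He recommends subgroups whose leak is zero or negative.

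These subgroups have at most $2n$ elements, so they cannot reject at a level $\alpha<1/(2n)$. \citet{koning} closes by asking whether more power can be extracted with the arbitrary permutation distributions of \citet{ramdas}. Behind this lies a more basic question: how much power is compatible with validity under invariance at all?

Existing optimality results do not answer this. \citet{meinshausen} compare the Westfall--Young method to an oracle that thresholds the same marginal $p$-values, under sparsity. \citet{lehmann} and \citet{rosset} derive maximin methods when the null distribution is known. \citet{kim} characterize the permutation distributions with optimal local power for a single hypothesis, and \citet{ignatiadis} obtain oracle power under group invariance for the false discovery rate.

\subsection{Contributions}

We answer the question for Gaussian alternatives in the regime $n=o(\log p)$. Throughout, a method must be valid for all invariant errors, and its power is taken in the worst case over the other means.

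Our main result, Theorem \ref{thm:main}, bounds the power of every valid method and shows that the bound is attained. For fixed $n$ and a signal $n^{1/2}\mu_j=c(2\log p)^{1/2}$, the best power converges to
\begin{align*}
\min\{1,\ \alpha/a(1/c)\}
\end{align*}
at every continuity point. Here, $a(x)$ is the largest fraction of an orbit of $\G$ in which all points are closer than $x$ to each other. Classical theorems give $a$ explicitly for one-sided tests with sign-flips, rotations and two-sample permutations.

The method that attains the bound uses no subgroup and no quantile. Its simplest instance, for one-sided sign-flipping with even $n$, is the following.
\begin{quote}
Reject a hypothesis if its sample mean exceeds the largest of the $p$ mean absolute deviations, each taken about the positive part of the sample median.
\end{quote}
For every $p$ and any dependence between the columns, the familywise error rate of this rule is at most a binomial tail of size $(0.877\ldots+o(1))^n$. For fixed $n$ and $p\to\infty$, it detects the same Gaussian signals as an oracle that knows the error distribution. At any smaller level, no valid method does so.

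We also answer the question of \citet{koning} in this regime. Theorem \ref{thm:maxT} covers all single-step maxT methods, with any test statistic and any distribution on the group. Their power is limited by the size of the largest code in the orbit. In particular, for one-sided tests none of them attains the oracle threshold at a level below $1/(2n)$. This barrier therefore belongs to the maxT construction, and not to the invariance assumption.

Several ingredients have precedents. Transforming centered data to remove the leak is studied by \citet{arlot} and \citet{zinovev}. The leak-free permutations are the balanced permutations, whose naive use is invalid \citep{southworth} and for which \citet{barber} obtain finite-sample guarantees. Our bound uses the truncated second moment argument from sparse signal detection \citep{ingster}, and the comparison of codes with sets of small diameter is due to \citet{delsarte}. To our knowledge, the link between such sets and the power of multiple testing methods is new.

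\section{Multiple testing under group invariance}

Following \citet{koning}, we observe an $n\times p$ matrix
\begin{align*}
X=\iota\theta'+E,\qquad \theta=n^{1/2}\mu,
\end{align*}
with columns $X_1,\dots,X_p$, where $n,p\ge2$ and $\iota$ is a unit vector. The errors have mean zero and satisfy $E\overset{d}{=}GE$ for every $G$ in a compact group $\G$ of orthonormal matrices. Let $\overline G$ be uniform on $\G$, and let $\nu$ be the law of $\overline G\iota$ on the orbit $\Orb=\{G\iota:G\in\G\}$. We assume $\Exp\,\overline G\iota=0$, which holds in all our examples. For the sign-flipping group we always take $\iota=n^{-1/2}(1,\dots,1)'$.

We test $H_0^j:\theta_j=0$ for $j=1,\dots,p$, and wish to detect signals of size $s>0$. The means lie in a set $\Theta$, for which we consider three models: the \emph{one-sided} model $\Theta=[0,\infty)$, the \emph{two-sided} model $\Theta=\mathbb R$, and the \emph{common-mean} model $\Theta=\{0,s\}$.

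A \emph{method} is any measurable, possibly randomized, rule that selects the hypotheses to reject. It is \emph{valid} at level $\alpha\in(0,1)$ if it rejects a true hypothesis with probability at most $\alpha$, for all $\theta\in\Theta^p$ and all errors as above. Its \emph{guaranteed power} is
\begin{align*}
\inf\big\{\Prob_\theta[H_0^j\text{ is rejected}]\ :\ 1\le j\le p,\ \theta\in\Theta^p,\ |\theta_j|\ge s\big\},
\end{align*}
where under $\Prob_\theta$ the entries of $E$ are i.i.d.\ $\mathcal N(0,1)$. We write $\beta^*$ for the supremum of the guaranteed power over all valid methods.

\citet{koning} measures power by the expected proportion of false hypotheses that are rejected. In the common-mean model, $\beta^*$ is also the maximin value of this criterion. Indeed, randomly ordering the columns before applying a method lowers neither worst case, and makes the two equal.

\subsection{Codes and anticodes}

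For $u,v\in\Orb$, let $\kappa(u,v)=\dist(sv,\Theta u)/s$. This measures how poorly a signal in direction $v$ is explained by a signal in direction $u$. It depends only on the leak $\ell=u'v$. The following table gives its value, with $\ell_+=\max(\ell,0)$, together with a statistic $D$ that we use below.
\begin{center}
\begin{tabular}{lll}
\hline
Model & $\kappa(u,v)$ & $D(y;u,v)$\\
\hline
one-sided & $(1-\ell_+^2)^{1/2}$ & $(u-\ell_+v)'y$\\
two-sided & $(1-\ell^2)^{1/2}$ & $|(u-\ell v)'y|$\\
common-mean & $\min\{1,(2-2\ell)^{1/2}\}$ & $\dist(y,\{0,sv\})$\\
\hline
\end{tabular}
\end{center}
For $x>0$, define
\begin{align*}
a(x)&=\sup\{\nu(A): A\subseteq\Orb\text{ Borel},\ \kappa(u,v)<x\text{ for all }u,v\in A\},\\
C(x)&=\max\{|S|: S\subseteq\Orb,\ \kappa(u,v)\ge x\text{ for all distinct }u,v\in S\}.
\end{align*}
The sets $A$ are called \emph{anticodes} and the sets $S$ are called \emph{codes}. As $\kappa(u,v)\le\|u-v\|$, we have $a(x)>0$ and $C(x)<\infty$. Both equal one if $x>1$.

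\subsection{Plugging the leak without a subgroup}

We propose to compare $\iota$ to each distant point of the orbit separately, with a statistic that is adapted to the pair. The \emph{pairwise method with radius $x$} rejects $H_0^j$ if
\begin{align}\label{eq:pairwise}
D(X_j;\iota,v)>\max_{1\le l\le p}D(X_l;v,\iota)\quad\text{for all }v\in\Orb\text{ with }\kappa(\iota,v)\ge x.
\end{align}
The statistic $D$ is chosen so that the right-hand side can be bounded without reference to the signal.

\begin{thm}\label{thm:pairwise}
In each of the three models, the pairwise method with radius $x>0$ has the following properties.
\begin{enumerate}[(a)]
\item Its familywise error rate is at most $a(x)$ for every $\G$-invariant $E$.
\item It rejects $H_0^j$ whenever $x|\theta_j|>\|E_j\|+\max_l\|E_l\|$.
\end{enumerate}
\end{thm}

The points $v$ in \eqref{eq:pairwise} need not come from a subgroup, so the usual validity argument does not apply. We use instead that two distant directions cannot each win the comparison against the other. The directions that win all their comparisons therefore form an anticode.

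In the one- and two-sided models, one can use the largest radius with $a(x)\le\alpha$. This requires no knowledge of $s$ or of the scale of the errors. In the one-sided model with $x=1$, the method becomes
\begin{align}\label{eq:simple}
\text{reject }H_0^j\text{ if}\quad \iota'X_j>\max_{v\in\Orb:\ \iota'v\le0}\ \max_l\ v'X_l .
\end{align}
For sign-flips with even $n$, this is the rule from the introduction:
\begin{align}\label{eq:mad}
\text{reject }H_0^j\text{ if}\quad \sum_{i=1}^nX_{ij}>\max_l\ \min_{t\ge0}\ \sum_{i=1}^n|X_{il}-t|.
\end{align}
To see this, note that $g'y\le\sum_i|y_i-t|$ for all $t\ge0$ and all sign vectors $g$ with $\sum_ig_i\le0$. If at most half of the entries of $y$ are positive, equality holds for $t=0$ and $g$ equal to $1$ exactly on those entries. Otherwise, it holds for $t$ equal to the median and $g$ equal to $1$ exactly on the largest half.

\section{The best possible power under Gaussianity}

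Given a tolerance $\varepsilon\in(0,1)$, we write
\begin{align}\label{eq:notation}
r=(2\log p)^{1/2},\qquad m=n\log\Big(3+\frac{2s}{n^{1/2}}\Big)+\log\frac4\varepsilon,\qquad x_\pm=\frac{r\pm8m^{1/2}}{s}.
\end{align}
We call $r$ the \emph{oracle threshold}. For fixed $\alpha$, it is to first order the critical value of an analyst who knows that the errors are i.i.d.\ standard Gaussian.

\begin{thm}\label{thm:main}
In each of the three models, if $x_->0$, then
\begin{align*}
\min\Big\{1,\frac{\alpha}{a(x_+)}\Big\}-\varepsilon\ \le\ \beta^*\ \le\ \min\Big\{1,\frac{\alpha}{a(x_-)}\Big\}+\varepsilon.
\end{align*}
The lower bound is achieved by running the pairwise method with radius $x_+$ with probability $\min\{1,\alpha/a(x_+)\}$, and rejecting nothing otherwise.
\end{thm}

Suppose that $s=cr$, with $c$ and $\varepsilon$ fixed. If $n=o(\log p)$, then $m=o(r^2)$, so that $x_\pm\to1/c$. The two bounds then differ only by $2\varepsilon$ and a factor $1+o(1)$ in the signal, uniformly in $\G$ and $\alpha$. For fixed $n$, we obtain a limit.

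\begin{cor}\label{cor:limit}
Fix $n$, $\G$, $\iota$, $\alpha$ and $c>0$, and let $s=c(2\log p)^{1/2}$. If $a$ is continuous at $1/c$, then $\beta^*\to\min\{1,\alpha/a(1/c)\}$ as $p\to\infty$.
\end{cor}

The upper bound has a geometric explanation. The columns of a Gaussian data matrix can fill the neighborhood of radius $r$ around $\Theta\iota$, so a few extra columns inside this neighborhood go unnoticed. We construct errors in which a few null columns are spread over a randomly transformed copy of $sA$, where $A$ is an anticode. With probability $\nu(A)$, this copy contains $s\iota$. One null column then looks like a signal, while the others are hidden because $A$ has a small diameter. A method with power $\beta$ must therefore make an error with probability about $\beta\nu(A)$ or more.

\subsection{Sign-flips, rotations and permutations}\label{sec:groups}

Let $0<x\le1$. In the one-sided and common-mean models, $\kappa(u,v)<x$ is equivalent to $u'v>\delta$, where $\delta=(1-x^2)^{1/2}$ and $\delta=1-x^2/2$, respectively. For the three standard groups, $a(x)$ is then given by a classical theorem.

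\emph{Sign-flips.} The condition says that $u$ and $v$ differ in at most $d=\lceil n(1-\delta)/2\rceil-1$ entries. By the theorem of \citet{kleitman}, in the form given by \citet{huang}, the largest fraction of the cube with Hamming diameter at most $d<n$ is
\begin{align}\label{eq:kleitman}
a(x)=\begin{cases}\Prob[\mathrm{Bin}(n,1/2)\le k]&\text{if }d=2k,\\ \Prob[\mathrm{Bin}(n-1,1/2)\le k]&\text{if }d=2k+1.\end{cases}
\end{align}

\emph{The orthogonal group.} Among subsets of the sphere with angular diameter at most $\arccos\delta$, a cap with half this radius has the largest measure \citep{schmidt}. In terms of a $t$-distributed variable,
\begin{align*}
a(x)=\Prob\Big[t_{n-1}>\{(n-1)(1+\delta)/(1-\delta)\}^{1/2}\Big].
\end{align*}

\emph{Two-sample permutations.} Let $\iota$ be the centered and normalized indicator of $n_1$ treated units, where $0<n_1<n$. The orbit corresponds to the subsets of size $n_1$, and $u'v>\delta$ says that two subsets share at least $t=\lfloor n_1\{n_1+\delta(n-n_1)\}/n\rfloor+1$ units. Let $U$ be a uniformly drawn subset of size $n_1$. The complete intersection theorem of \citet{ak} states that
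\begin{align*}
a(x)=\max_{0\le i\le(n-t)/2}\Prob\big[\,|U\cap\{1,\dots,t+2i\}|\ge t+i\,\big].
\end{align*}

One might suspect that the upper bound relies on exotic errors. For sign-flips with even $d$, it persists if we only demand validity for i.i.d.\ observations.

\begin{prp}\label{prp:iid}
Consider sign-flips in the one-sided or common-mean model. Fix $n$, $\alpha$ and $c\ge1$, let $s=c(2\log p)^{1/2}$, and let $d$ correspond to $x=1/c$. Suppose a sequence of methods has familywise error rate at most $\alpha$ whenever the rows of $E$ are i.i.d.\ and symmetric about zero. Then, as $p\to\infty$, its guaranteed power is at most $\alpha/\Prob[\mathrm{Bin}(n,1/2)\le\lfloor d/2\rfloor]+o(1)$.
\end{prp}

\section{Relative efficiency of the maxT method}

We now compare $\beta^*$ to the power of maxT methods. Let $T:\mathbb R^n\to\mathbb R$ be any measurable statistic, and let $q$ be any distribution on $\G$. The \emph{single-step maxT method} based on $(q,T)$ draws $G_0\sim q$ and rejects $H_0^j$ if
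\begin{align*}
\pi_j:=q\Big\{G:\max_lT(GG_0'X_l)\ge T(X_j)\Big\}\le\alpha.
\end{align*}
This is the construction of \citet{ramdas}. It is valid because $G_0'E$ is independent of $G_0$. If $q$ is uniform on a compact subgroup, we recover the subgroup method. We also allow $q$ to be drawn at random, independently of the data, which covers Monte Carlo methods.

\begin{thm}\label{thm:maxT}
In each of the three models, if $x_->0$, then the following hold.
\begin{enumerate}[(a)]
\item Every single-step maxT method has guaranteed power at most $\alpha C(x_-)+\varepsilon$. If $q$ is uniform on a compact subgroup and $\alpha C(x_-)<1-\varepsilon$, its guaranteed power is at most $\varepsilon$.
\item If $\alpha C(x_+)\ge1$, some single-step maxT method has guaranteed power at least $1-\varepsilon$.
\item If $T(y)=\iota'y$, the bounds in (a) hold for the power at $\theta=(s,\dots,s)'$, with $\kappa(u,v)$ replaced by $1-u'v$ in the definition of $C$.
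\end{enumerate}
\end{thm}

In the setting of Corollary \ref{cor:limit}, let $x=1/c<1$ be a continuity point of $a$ and $C$. The smallest level at which the guaranteed power can tend to one is then $a(x)$ for valid methods and $1/C(x)$ for maxT methods. The ratio of these levels is a natural relative efficiency, and it satisfies
\begin{align*}
a(x)\,C(x)\le1.
\end{align*}
This is the code--anticode bound of \citet{delsarte}. For the orthogonal group in the one-sided model, the left-hand side is exactly the density of the best packing of the sphere by equal caps of the corresponding radius.

The most relevant case is $c\downarrow1$. We say that a class of methods \emph{attains the oracle threshold} if, for every $c>1$, it contains a sequence whose guaranteed power at $s=c(2\log p)^{1/2}$ tends to one as $p\to\infty$.

\begin{cor}\label{cor:oracle}
Fix $n$, $\G$, $\iota$ and $\alpha$.
\begin{enumerate}[(a)]
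\item Valid methods attain the oracle threshold if and only if $\alpha\ge a(1)$. In that case, the pairwise method with radius one attains it.
\item Single-step maxT methods attain the oracle threshold if and only if $\alpha\ge1/C(1)$. In the one-sided model, this requires $\alpha\ge1/(2n)$.
\item In the one-sided model with $s=(2\log p)^{1/2}+t$ and $t$ fixed, rule \eqref{eq:simple} has guaranteed power at least $\Phi(t)-o(1)$. This matches the limiting power $\Phi(t)$ of the Bonferroni-corrected $Z$-test.
\end{enumerate}
\end{cor}

In the one-sided model, Section \ref{sec:groups} and standard tail estimates give
\begin{align*}
a(1)=(2\cdot3^{-3/4}+o(1))^n\ \text{ for sign-flips},\qquad a(1)=(2^{-1/2}+o(1))^n\ \text{ for rotations},
\end{align*}
as $n\to\infty$. The sample size needed to attain the oracle threshold thus drops from at least $1/(2\alpha)$ to the order of $\log(1/\alpha)$.

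The results also show when the recommendation of \citet{koning} cannot be improved to first order. A subgroup with non-positive leak and at least $1/\alpha$ elements rejects whenever \eqref{eq:simple} does, so it attains the oracle threshold. For $c<1$, Corollary \ref{cor:limit} shows that no valid method has limiting guaranteed power above $\alpha$.

In the two-sided model, $a(1)$ is the largest measure of a set without orthogonal pairs. For sign-flips with odd $n$, no two points are orthogonal, so no valid method attains the oracle threshold at any level. If $n\equiv2\pmod 4$, the points with an even number of negative entries form such a set and $C(1)\ge2$, so that $a(1)=1/2$. If $4$ divides $n$, then $a(1)$ is exponentially small \citep{franklrodl}. For the orthogonal group, finding $a(1)$ is the problem of \citet{witsenhausen}, for which \citet{ibiapina} recently announced a solution.

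\section{Numerical illustration}

Table \ref{tab:levels} evaluates \eqref{eq:kleitman} for one-sided sign-flipping. At $n=8$, the two levels coincide, after which they quickly separate. To attain the oracle threshold at $\alpha=.01$, rule \eqref{eq:mad} needs $20$ observations and a maxT method needs at least $50$. At $\alpha=.001$, these numbers are $36$ and $500$.

\begin{table}[ht]
\centering
\begin{tabular}{lcccccc}
\hline
$n$ & 8 & 12 & 16 & 20 & 32 & 64\\
\hline
maxT methods: at least $1/(2n)$ & .0625 & .0417 & .0313 & .0250 & .0156 & .0078\\
all valid methods: $a(1)$ & .0625 & .0327 & .0176 & .0096 & .0017 & .000019\\
\hline
\end{tabular}
\caption{The smallest level at which the oracle threshold can be attained, for one-sided sign-flipping with $n$ fixed and $p\to\infty$.}
\label{tab:levels}
\end{table}

For a direct comparison in the setting of \citet{koning}, take $n=20$, $\alpha=.01$ and $T(y)=\iota'y$. Let all hypotheses be false, with $\theta_j=c(2\log p)^{1/2}$ and $1<c<1.25$. For large $p$, the codes in Theorem \ref{thm:maxT}(c) have Hamming distance at least $9$. Such a code has at most $80$ points. Indeed, appending a parity bit and then keeping the points with the most common value in one coordinate yields a code of length $20$ and distance $10$, which has at most $2n=40$ points. Hence, as $p\to\infty$, the power of the maxT method tends to zero for \emph{every} subgroup. Rule \eqref{eq:mad} is valid at the same level, and its power tends to one.

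\section{Discussion}

The validity of the pairwise method holds for all $n$ and $p$, but our power comparisons concern $\log p\gg n$. We did not optimize the constants in \eqref{eq:notation}, and we do not claim that the method improves on subgroups for moderate $p$. It would be interesting to find $\beta^*$ when $\log p$ and $\log(1/\alpha)$ are both proportional to $n$, where our argument can no longer hide an entire anticode.

Moreover, our criterion is a worst case over the other means, so more power may be available at a specific configuration. Step-down maxT methods are subject to Theorem \ref{thm:main}, but we have not shown that they obey the stronger bound of Theorem \ref{thm:maxT}.

\clearpage
\begin{center}{\Large\bf Appendix}\end{center}

\section{Proof of Theorem \ref{thm:pairwise}}

\begin{proof}
(a) Let $J$ be the set of true hypotheses, which we may assume is not empty. Define $F(u,v)=\max_{l\in J}D(E_l;u,v)$ and
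\begin{align*}
A(E)=\{u\in\Orb: F(u,v)>F(v,u)\text{ for all }v\in\Orb\text{ with }\kappa(u,v)\ge x\}.
\end{align*}
The set of pairs $(E,u)$ with $u\in A(E)$ is open, since $D$ and $\kappa$ are continuous and $\Orb$ is compact. If $u,v\in A(E)$ had $\kappa(u,v)\ge x$, then $F(u,v)>F(v,u)>F(u,v)$. So $A(E)$ is an anticode, and $\nu(A(E))\le a(x)$.

As $X_l=E_l$ for $l\in J$, the rejection of a true hypothesis implies $\iota\in A(E)$. Moreover, $D(Gy;Gu,Gv)=D(y;u,v)$ and $\kappa(Gu,Gv)=\kappa(u,v)$, so that $A(GE)=GA(E)$. Taking $\overline G$ independent of $E$, and using $\overline G'\iota\sim\nu$, we find
\begin{align*}
\Prob[\iota\in A(E)]=\Prob[\iota\in A(\overline GE)]=\Prob[\overline G'\iota\in A(E)]=\Exp\,\nu(A(E))\le a(x).
\end{align*}

(b) Fix $v$ with $\kappa:=\kappa(\iota,v)\ge x$, and let $\ell=\iota'v$. In the one-sided model, the vectors $\iota-\ell_+v$ and $v-\ell_+\iota$ both have norm $\kappa$. Their inner products with $\iota$ are $\kappa^2$ and $\ell-\ell_+\le0$. Hence
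\begin{align*}
D(X_j;\iota,v)\ge\kappa(\kappa|\theta_j|-\|E_j\|),\qquad D(X_l;v,\iota)\le\kappa\|E_l\|.
\end{align*}
The same bounds hold in the two-sided model, by replacing $\ell_+$ with $\ell$. In the common-mean model, the assumption forces $\theta_j=s$, and the triangle inequality gives $D(X_j;\iota,v)\ge\kappa s-\|E_j\|$ and $D(X_l;v,\iota)\le\|E_l\|$. In each case, \eqref{eq:pairwise} follows.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

We write $\eta=\varepsilon/4$, $\lambda=\log(1/\eta)$ and $N=\lceil e^{7m}\rceil$. Note that $m\ge n+\lambda$, so that $e^{-m}\le\eta$. The assumption $x_->0$ means $r>8m^{1/2}$, which implies $p>e^{32m}\ge2N$. We use the standard bound
\begin{align}\label{eq:norm}
\Prob[\|Z\|>n^{1/2}+z]\le e^{-z^2/2},\qquad Z\sim\mathcal N(0,I_n),\ z\ge0.
\end{align}

The first lemma is the usual truncated second moment bound.

\begin{lem}\label{lem:one}
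Let $P\ll Q$ be distributions such that $f=dP/dQ$ satisfies $P[f>L]\le\tau$. If $\varphi$ is a symmetric $[0,1]$-valued function of $k$ arguments, then
\begin{align*}
|\Exp_{P\times Q^{k-1}}\varphi-\Exp_{Q^k}\varphi|\le\tau+\tfrac12(L/k)^{1/2}.
\end{align*}
\end{lem}

\begin{proof}
By symmetry, the first expectation equals $\Exp_{Q^k}[\varphi\bar f]$, where $\bar f=k^{-1}\sum_if(y_i)$ is a probability density. The difference is therefore at most $\frac12\Exp_{Q^k}|\bar f-1|$. Split $f$ into $f_1=f1\{f\le L\}$ and $f_2=f1\{f>L\}$. As $\Exp_Qf_1^2\le L$, the centered average of $f_1$ has mean absolute value at most $(L/k)^{1/2}$. As $\Exp_Qf_2\le\tau$, the centered average of $f_2$ has mean absolute value at most $2\tau$.
\end{proof}

Next, we construct a background in which columns can be hidden. In the common-mean model, let $\Theta_0=\Theta$. In the other models, let $\Theta_0$ consist of the integer multiples of $n^{1/2}$ in $\Theta\cap[-s,s]$. In each case $|\Theta_0|\le3+2s/n^{1/2}\le e^m$. Define
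\begin{align*}
B=\frac1{|\Theta_0|}\sum_{t\in\Theta_0}\mathcal N(t\iota,I_n),\qquad P_w=\mathcal N(sw,I_n)\quad\text{for }w\in\Orb.
\end{align*}

\begin{lem}\label{lem:many}
Let $k\le N-1$, and let $w_1,\dots,w_k\in\Orb$ satisfy $\kappa(\iota,w_i)<x_-$. If $\varphi$ is a symmetric $[0,1]$-valued function of $p-1$ columns, then its expectations under $P_{w_1}\times\dots\times P_{w_k}\times B^{p-1-k}$ and under $B^{p-1}$ differ by at most $e^{-4m}$.
\end{lem}

\begin{proof}
Let $w$ be one of the $w_i$, and let $z=7m^{1/2}$. The point of $\Theta\iota$ nearest to $sw$ has norm at most $s$, so it lies within $n^{1/2}\le m^{1/2}$ of $\Theta_0\iota$. Hence, some $t\in\Theta_0$ satisfies
\begin{align*}
\rho:=\|sw-t\iota\|\le sx_-+m^{1/2}=r-z.
\end{align*}
Keeping only this component of $B$ gives $dP_w/dB\le\exp(m+\rho^2/2+\rho\xi)$, where $\xi$ is standard normal under $P_w$. On the event $\xi\le z$, the exponent is at most
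\begin{align*}
m+(\rho+z)^2/2-z^2/2\le\log p-23.5m.
\end{align*}
So Lemma \ref{lem:one} applies to $P_w$ and $B$, with $L=pe^{-23.5m}$ and $\tau=e^{-24.5m}$.

We now replace the $P_{w_i}$ by $B$ one at a time, each time conditioning on the columns that will be replaced later. At least $p-k\ge p/2$ columns remain free. Each step thus changes the expectation by at most
\begin{align*}
e^{-24.5m}+\tfrac12(2e^{-23.5m})^{1/2}\le e^{-11m},
\end{align*}
and there are $k\le e^{7m}$ steps.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Lower bound.} By \eqref{eq:norm} and a union bound, with probability at least $1-2\eta$,
\begin{align}\label{eq:event}
\|E_j\|+\max_l\|E_l\|\le r+2n^{1/2}+2(2\lambda)^{1/2}<r+8m^{1/2}=sx_+.
\end{align}
By Theorem \ref{thm:pairwise}, the stated method is therefore valid and has guaranteed power at least $(1-2\eta)\min\{1,\alpha/a(x_+)\}$.

\emph{Upper bound.} Take a valid method with guaranteed power $\beta$. Applying it to the columns in a random order preserves validity and does not lower the guaranteed power. We may therefore assume that it treats the columns symmetrically. Given the data, let $\psi$ be the probability that it rejects $H_0^1$, and let $\Psi\ge\psi$ be the probability that it rejects at least one of $H_0^1,\dots,H_0^N$. Then $\psi$ is symmetric in the last $p-1$ columns, and $\Psi$ is symmetric in the first $N$ columns.

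Let $A$ be a Borel set with $\nu(A)>0$ and $\kappa<x_-$ on $A\times A$, and let $\nu_A=\nu(\cdot\mid A)$. It suffices to show that $\beta\le\alpha/\nu(A)+\varepsilon$.

\emph{Step 1: the errors.} Independently draw $\overline G$, vectors $V_1,\dots,V_N\sim\nu_A$, and vectors $Z_1,\dots,Z_p\sim\mathcal N(0,I_n)$. Set
\begin{align}\label{eq:errors}
E_l=s\overline GV_l+Z_l\quad(l\le N),\qquad E_l=Z_l\quad(l>N).
\end{align}
This matrix is $\G$-invariant, and it has mean zero because $\overline GV_l\sim\nu$. Set $\theta_1=\dots=\theta_N=0$, and draw the other means uniformly from $\Theta_0$, independently of each other and of $E$. The method is valid for each realization of $\theta$, so $\Exp\Psi(X)\le\alpha$.

Given $\overline G=G$, the columns of $X$ have law $Q_G^N\times B^{p-N}$, where $Q_G=\int P_{Gv}\,\nu_A(dv)$. We write $u=G'\iota$.

\emph{Step 2: one null column looks like a signal.} By comparing volumes, a subset of $s\Orb$ with pairwise distances above $n^{1/2}$ has at most $K=(1+2s/n^{1/2})^n$ points. A maximal such subset yields a partition of $\Orb$ into at most $K$ Borel cells of diameter at most $2n^{1/2}/s$. Call $u$ \emph{good} if $u\in A$ and its cell has $\nu_A$-measure at least $\eta/K$. The remaining cells have total $\nu_A$-measure at most $\eta$. Hence, $\overline G'\iota$ is good with probability at least $(1-\eta)\nu(A)$.

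Suppose that $u$ is good, and write $h_v=sG(v-u)=sGv-s\iota$. Restricting the integral to the cell of $u$, we have for every $y\in\mathbb R^n$
\begin{align*}
\frac{dQ_G}{dP_\iota}(s\iota+y)=\int e^{h_v'y-\|h_v\|^2/2}\,\nu_A(dv)\ge\frac\eta K\exp(-2n^{1/2}\|y\|-2n).
\end{align*}
By \eqref{eq:norm}, with $P_\iota$-probability at least $1-\eta$ we therefore have
\begin{align*}
\log\frac{dP_\iota}{dQ_G}\le\log K+\lambda+4n+2(2n\lambda)^{1/2}\le\log K+6n+2\lambda\le7m-5\lambda.
\end{align*}
Applying Lemma \ref{lem:one} to the first $N$ columns, with $L=N\eta^5$ and $\tau=\eta$, and using $\Psi\ge\psi$, gives
\begin{align*}
\Exp[\Psi(X)\mid\overline G=G]\ge\Exp_{P_\iota\times Q_G^{N-1}\times B^{p-N}}\psi-2\eta.
\end{align*}

\emph{Step 3: the other null columns are hidden.} As $u\in A$, every $v\in A$ satisfies $\kappa(\iota,Gv)=\kappa(u,v)<x_-$. We condition on the first column and on the mixing variables of $Q_G^{N-1}$, and apply Lemma \ref{lem:many}. This gives
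\begin{align*}
\Exp_{P_\iota\times Q_G^{N-1}\times B^{p-N}}\psi\ge\Exp_{P_\iota\times B^{p-1}}\psi-\eta\ge\beta-\eta.
\end{align*}
The last inequality holds because $P_\iota\times B^{p-1}$ is a mixture of laws $\Prob_\theta$ with $\theta\in\Theta^p$ and $\theta_1=s$.

Combining the three steps,
\begin{align*}
\alpha\ge(1-\eta)\,\nu(A)\,(\beta-3\eta)_+\ge\nu(A)(\beta-4\eta)=\nu(A)(\beta-\varepsilon),
\end{align*}
as required.
\end{proof}

\section{Proof of Proposition \ref{prp:iid}}

\begin{proof}
Let $k=\lfloor d/2\rfloor$, and let $A$ consist of the points of $\Orb$ with at most $k$ negative entries. Then $\nu(A)=\Prob[\mathrm{Bin}(n,1/2)\le k]$, and $\kappa<1/c$ on the finite set $A\times A$. As before, we may assume the methods treat the columns symmetrically. Let $\beta_p$ denote their guaranteed power.

For $\zeta\in(0,1)$, we use \eqref{eq:errors} with $N_0=\lfloor\zeta^{-k-1/2}\rfloor$ in place of $N$. This time, all entries of $V_1,\dots,V_{N_0}$ are independent, and equal $-n^{-1/2}$ with probability $\zeta$ and $n^{-1/2}$ otherwise. The rows of $E$ are then i.i.d.\ and symmetric. Each point of $A$ has probability at least $\zeta^k(1-\zeta)^n$ under the law of $V_1$, while $\Prob[V_1\notin A]\le2^n\zeta^{k+1}$. So the probability $\gamma_\zeta$ of the event $\{V_1,\dots,V_{N_0}\}=A$ tends to one as $\zeta\to0$.

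Fix $\zeta$ and $\varepsilon$, and let $p\to\infty$. Then $m\to\infty$ and $x_-\to1/c$, so eventually $N_0\le N$ and $\kappa<x_-$ on $A\times A$. Choose $\theta$ as in Step 1, with $N_0$ in place of $N$. Condition on values of the $V_l$ and $\overline G$ for which $\{V_1,\dots,V_{N_0}\}=A$ and $\overline G'\iota\in A$. One of the first $N_0$ columns then has law $P_\iota$, and the others have laws $P_w$ with $\kappa(\iota,w)<x_-$. By Lemma \ref{lem:many}, the true hypothesis belonging to this column is rejected with probability at least $\beta_p-e^{-4m}$. Hence $\alpha\ge\gamma_\zeta\,\nu(A)\limsup_p\beta_p$, and it remains to let $\zeta\to0$.
\end{proof}

\section{Proof of Theorem \ref{thm:maxT}}

\begin{proof}
For $G,G_0\in\G$, write $u=G_0'\iota$, $v=G'\iota$ and $W=GG_0'$. As $\iota'W\iota=u'v$, we have $\kappa(\iota,W\iota)=\kappa(\iota,W'\iota)=\kappa(u,v)$.

(a) The guaranteed power is at most the probability of rejecting $H_0^1$ when $X\sim P_\iota\times B^{p-1}$. This law does not depend on $q$, so we may treat $q$ as fixed. We claim that
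\begin{align}\label{eq:lose}
\Prob\Big[\max_lT(WX_l)<T(X_1)\Big]\le\eta^2\qquad\text{if }\kappa(u,v)<x_-.
\end{align}
By Lemma \ref{lem:many}, conditionally on $X_1$, we may replace $N-1$ of the other columns by draws from $P_{W'\iota}$ at a cost of $e^{-4m}$. For these columns, the vectors $WX_l$ are independent copies of $X_1$. So $T(X_1)$ is strictly larger than all their statistics with probability at most $1/N$. As $1/N+e^{-4m}\le2\eta^4\le\eta^2$, this proves \eqref{eq:lose}.

Let $\tilde q$ be the law of $G'\iota$ under $q$, and let $g(u)=\tilde q\{v:\kappa(u,v)<x_-\}$. Given $G_0$, consider the elements $G$ with $\kappa(u,v)<x_-$ that are not counted in $\pi_1$. By \eqref{eq:lose}, their expected $q$-measure is at most $\eta^2g(u)$. Markov's inequality then gives $\pi_1\ge(1-\eta)g(u)$ with probability at least $1-\eta$. Hence
\begin{align*}
\Prob[\pi_1\le\alpha]\le\tilde q(U)+\eta,\qquad U=\{u\in\Orb:(1-\eta)g(u)\le\alpha\}.
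\end{align*}
A maximal code inside $U$ has at most $C(x_-)$ points, and the sets $\{v:\kappa(u,v)<x_-\}$ around these points cover $U$. So $(1-\eta)\tilde q(U)\le\alpha C(x_-)$, which gives $\Prob[\pi_1\le\alpha]\le\alpha C(x_-)+2\eta$.

If $q$ is uniform on a compact subgroup, then $g$ is constant on the support of $\tilde q$, so that $\tilde q(U)\in\{0,1\}$. The value one is excluded if $\alpha C(x_-)<1-\varepsilon$.

(b) Take a code $u_1,\dots,u_M$ with $M=C(x_+)\ge1/\alpha$. Let $q$ be uniform on elements $G_1,\dots,G_M$ with $G_i'\iota=u_i$, and let
\begin{align*}
T(y)=\inf\{\dist(y,\Theta w):w\in\Orb,\ \kappa(\iota,w)\ge x_+\}.
\end{align*}
If $|\theta_j|\ge s$, then $T(X_j)\ge sx_+-\|E_j\|$. For distinct $G$ and $G_0$ in the support of $q$, the choice $w=W\iota$ gives $T(WX_l)\le\|E_l\|$. On the event \eqref{eq:event}, we thus have $\pi_j=1/M\le\alpha$.

(c) Let $\theta=(s,\dots,s)'$. It suffices to prove the bound in \eqref{eq:lose} when $1-u'v<x_-$, as the rest of the proof of (a) is unchanged. We have $T(WX_l)=s\,u'v+\xi_l$, with $\xi_1,\dots,\xi_p$ i.i.d.\ standard normal. So the event in \eqref{eq:lose} implies $\max_l\xi_l<r-8m^{1/2}+\iota'E_1$. This requires that $\iota'E_1>3m^{1/2}$ or $\max_l\xi_l<r-5m^{1/2}$.

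The first event has probability at most $e^{-4m}$. For the second, the interval from $r-5m^{1/2}$ to $r-4m^{1/2}$ lies in $(0,\infty)$ and has length at least one. Therefore
\begin{align*}
p\,\Prob[\xi_1\ge r-5m^{1/2}]\ge(2\pi)^{-1/2}e^{4rm^{1/2}-8m}\ge(2\pi)^{-1/2}e^{24m}\ge4m,
\end{align*}
so the second event also has probability at most $e^{-4m}$. The total is at most $2\eta^4\le\eta^2$.
\end{proof}

\section{Proof of Corollary \ref{cor:oracle}}

\begin{proof}
For $s=cr$ and fixed $\varepsilon$, we have $x_\pm\to1/c$. The sufficiency in (a) follows from Theorem \ref{thm:pairwise} and \eqref{eq:event}, since eventually $sx_+<s$. The sufficiency in (b) follows from Theorem \ref{thm:maxT}(b), since eventually $C(x_+)\ge C(1)$.

For the necessity, we show that $a$ and $C$ are left-continuous at one. If $\kappa<1$ on $A\times A$, then $\kappa$ is bounded away from one on the pairs of any compact subset of $A$. Inner regularity of $\nu$ then gives $a(x)\uparrow a(1)$ as $x\uparrow1$. If codes of a given size exist for all $x<1$, then compactness of $\Orb$ yields one for $x=1$. So $C(x)=C(1)$ for $x<1$ close to one.

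Hence, if $\alpha<a(1)$ or $\alpha<1/C(1)$, the same inequality holds at some $x<1$. For $1<c<1/x$ and small $\varepsilon$, Theorem \ref{thm:main} or Theorem \ref{thm:maxT}(a) bounds the guaranteed power away from one. In the one-sided model, $\kappa(u,v)\ge1$ means $u'v\le0$. At most $2n$ unit vectors in $\mathbb R^n$ have pairwise non-positive inner products \citep{rankin}, so $C(1)\le2n$.

For (c), the critical value in \eqref{eq:simple} is at most $\max_l\|E_l\|$, because $\theta_l\,\iota'v\le0$. For fixed $n$, we have $\Prob[\|E_1\|>y]=O(y^{n-2}e^{-y^2/2})$ as $y\to\infty$. A union bound gives $\Prob[\max_l\|E_l\|>r+\zeta]\to0$ for every $\zeta>0$. As $\iota'X_j\ge r+t+\iota'E_j$, the guaranteed power is at least $\Phi(t-\zeta)-o(1)$. Finally, the Bonferroni critical value is $\Phi^{-1}(1-\alpha/p)=r+o(1)$.
\end{proof}

\end{document}
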